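\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ts}{\top}
\newcommand{\nrm}[1]{\|#1\|_2}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\newcommand{\Ab}{\mathbf{A}}\newcommand{\Bb}{\mathbf{B}}\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Fb}{\mathbf{F}}\newcommand{\Hb}{\mathbf{H}}\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}\newcommand{\Mb}{\mathbf{M}}\newcommand{\Sk}{\mathbf{S}}
\newcommand{\Wb}{\mathbf{W}}\newcommand{\Xb}{\mathbf{X}}\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}\newcommand{\Ybar}{\overline{\mathbf{Y}}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
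\newcommand{\ab}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\eb}{\mathbf{e}}
\newcommand{\fb}{\mathbf{f}}\newcommand{\gb}{\mathbf{g}}\newcommand{\hb}{\mathbf{h}}
\newcommand{\rb}{\mathbf{r}}\newcommand{\vb}{\mathbf{v}}\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\xstar}{\xb^{\star}}
\newcommand{\xhat}{\widehat{\xb}^{\star}}
\newcommand{\dlam}{d_{\lambda}}
\newcommand{\Dlam}{D_{\lambda}}
\newcommand{\clam}{c_{\lambda}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\Fcal}{\mathcal{F}}

\title{Sharp Sample Sizes for Fresh Sketching in Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Li, and Drineas recently proved that iterative ridge regression with fresh ridge leverage
samples contracts at rate $\varepsilon$ in root mean square when each step draws
$\clam^2\dlam/\varepsilon^2$ columns. Here $\dlam$ is the effective degrees of freedom and
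$\clam=1+\nrm{\Ab}^2/\lambda$. We determine the true cost. For the same algorithm,
$(1+o(1))\,\dlam\max\{\varepsilon^{-2},2\ln\clam\}$ columns suffice, and both leading constants are
optimal. We then go below this threshold with a \emph{layered} sketch, which combines ridge leverage
samples from several regularization levels with rapidly decreasing weights. It needs
$(2+\tau)\ln\det(\Ib+\Ab\Ab^\ts/\lambda)+O_\tau(1+\dlam/\varepsilon^2)$ columns for any $\tau>0$,
and the constant $2$ is again optimal. For polynomially decaying spectra this is
$O(\dlam/\varepsilon^2)$, free of both logarithms and the condition number. The proofs use no
subspace embedding. They rest on a matrix Chernoff bound that holds in the positive semidefinite
order, with the scalar exponent and no dimension factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

Column sampling is one of the basic tools of Randomized Numerical Linear Algebra
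\citep{drineas2006,woodruff2014}. Its usual analysis asks the sample to approximate a Gram matrix in
all directions at once, and pays a logarithm of the dimension for doing so. An iterative solver that
resamples at every step can hope to pay less, since each sample meets only one residual. This leads
to a quantitative question:
\begin{quote}
\emph{How many fresh columns does one iteration really need?}
\end{quote}

We answer it for ridge regression with a wide design $\Ab\in\R^{n\times d}$, a response
$\bb\in\R^n$, and a parameter $\lambda>0$. The target is
\begin{equation}
 \xstar=\operatorname*{argmin}_{\xb\in\R^d}\big\{\nrm{\Ab\xb-\bb}^2+\lambda\nrm{\xb}^2\big\}
 =\Ab^\ts(\Ab\Ab^\ts+\lambda\Ib)^{-1}\bb .
 \label{eq:ridge}
\end{equation}
Three functions of the singular values $\smax=\sigma_1\ge\dots\ge\sigma_n$ of $\Ab$ will appear:
\[
 \clam=1+\frac{\smax^2}{\lambda},\qquad
 \dlam=\sum_{i=1}^n\frac{\sigma_i^2}{\sigma_i^2+\lambda},\qquad
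 \Dlam=\sum_{i=1}^n\ln\Big(1+\frac{\sigma_i^2}{\lambda}\Big).
\]
Termwise comparison gives $\dlam\le\Dlam\le\dlam(1+\ln\clam)$.

\citet{chowdhury2018} solve \eqref{eq:ridge} by residual correction with a single sampled Gram
matrix. \citet{kacham2022} refresh the sketch at each step, and show that a constant-accuracy
embedding together with an accurate matrix-vector product is enough. \citet{ma2026} dispense with the
embedding. Their Theorem~4.3 states that $t$ steps with $s$ fresh ridge leverage samples each return
a vector $\xhat$ with
\begin{equation}
 \ex\nrm{\xhat-\xstar}^2\le\Big(\clam^2\,\frac{\dlam}{s}\Big)^t\nrm{\xstar}^2 .
 \label{eq:mld}
\end{equation}
Consequently, $s\ge\clam^2\dlam/\varepsilon^2$ guarantees
\begin{equation}
 \ex\nrm{\xhat-\xstar}^2\le\varepsilon^{2t}\nrm{\xstar}^2 .
 \label{eq:goal}
\end{equation}
The factor $\clam^2$ is large whenever the regularization is weak. Their Theorem~F.3 avoids it by
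returning to an embedding event, which restores the dimensional logarithm and bounds the error only
on that event.

The factor $\clam$ in \eqref{eq:mld} is the norm of the normalized sketched inverse for the worst
possible sample. Our starting point is that \emph{the solver rarely probes the directions in which
this inverse is large}. With $k$ samples per effective dimension, a sketch of a large problem may
well miss some directions entirely. We prove, however, that the missed directions carry only about an
$e^{-k}$ fraction of the expected energy of the vector to which the inverse is applied. This holds
for every design, even though that vector is built from the same sample.

\paragraph{Our contributions.}
Table~\ref{tab:compare} compares the resulting sample sizes with the earlier ones.
\begin{enumerate}
\item \textbf{A sharp rate for the unchanged algorithm.}
Theorem~\ref{thm:main} replaces $\clam$ in \eqref{eq:mld} by a factor that is never larger. This
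factor is $1+O(\sqrt{\dlam/s})$ as soon as $s/\dlam$ slightly exceeds $2\ln\clam$. Thus
\eqref{eq:goal} holds with
\[
 s=(1+o(1))\,\dlam\max\{\varepsilon^{-2},\,2\ln\clam\},
\]
where $o(1)$ vanishes as the maximum grows. The improvement extends to leverage score sampling, to
the algorithmic bias, and to residual-aware mixtures (Corollary~\ref{cor:mix}).

\item \textbf{Layered sampling removes the remaining logarithm for decaying spectra.}
Theorem~\ref{thm:layer} keeps the iteration and changes only the sampling probabilities and
rescaling. It replaces $2\dlam\ln\clam$ by essentially $2\Dlam$. For polynomial decay,
\eqref{eq:goal} then holds with $O(\dlam/\varepsilon^2)$ columns.

\item \textbf{Matching lower bounds.}
Theorem~\ref{thm:lower-rls} shows that neither leading constant in the first result can be lowered.
Theorem~\ref{thm:lower-batch} shows that the term $2\Dlam$ is optimal among sketches made of a
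bounded number of i.i.d.\ batches, with any rescaling and any probabilities that do not depend on the
residual.
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Columns per iteration for contraction rate $\varepsilon$, up to constants, for $\dlam\ge2$.
The last column takes $\sigma_i^2=i^{-\beta}$ with a fixed $\beta>1$ and $n^{-\beta}<\lambda\le1$.
The second row uses embedding accuracy $1/2$.}
\label{tab:compare}
\medskip
\begin{tabular}{llll}
\toprule
Result & Guarantee & General design & Polynomial decay\\
\midrule
\citet{ma2026}, Thm.~4.3 & \eqref{eq:goal}, all $t$ & $\clam^2\dlam/\varepsilon^2$
 & $\dlam^{1+2\beta}/\varepsilon^2$\\
\citet{ma2026}, Thm.~F.3 & prob.\ $1-\delta$, fixed $t$
 & $\dlam/\varepsilon^2+\dlam\ln(t\dlam/\delta)$ & $\dlam/\varepsilon^2+\dlam\ln(t\dlam/\delta)$\\
Theorem~\ref{thm:main} & \eqref{eq:goal}, all $t$ & $\dlam/\varepsilon^2+\dlam\ln\clam$
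 & $\dlam/\varepsilon^2+\dlam\ln\dlam$\\
Theorem~\ref{thm:layer} & \eqref{eq:goal}, all $t$ & $\dlam/\varepsilon^2+\Dlam$
 & $\dlam/\varepsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textit{Remark.} Our optimality statements concern the mean square guarantee
\eqref{eq:goal}. For a fixed horizon and a fixed failure probability, the second row of
Table~\ref{tab:compare} is still the smallest when $\Dlam\gg\dlam\ln(t\dlam/\delta)$.
Appendix~\ref{app:related} discusses related work and the origins of the techniques we use.

\section{Problem setup and iterative solver}\label{sec:setup}

We follow the conventions of \citet{ma2026}: $\Ab$ has full row rank, $d>n>1$, zero columns are
discarded, and sampling probabilities are positive. The $i$th column of $\Ab$ is $\ab_i$. The symbol
$\nrm{\cdot}$ denotes the Euclidean or spectral norm, and $\preceq$ is the positive semidefinite
order. For a random vector we write $\rms{\gb}=(\ex\nrm{\gb}^2)^{1/2}$. Only the sketches are random.

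\paragraph{Column sampling.}
To build a sketch $\Sk\in\R^{d\times s}$ from a distribution $p$, draw $i_1,\dots,i_s$ independently
from $p$. Column $m$ of $\Sk$ has the single nonzero entry $1/\sqrt{sp_{i_m}}$ in row $i_m$, so
$\ex[\Sk\Sk^\ts]=\Ib$. The ridge leverage scores at level $\lambda$ \citep{alaoui2015} are
\[
 w_i(\lambda)=\ab_i^\ts(\Ab\Ab^\ts+\lambda\Ib)^{-1}\ab_i,\qquad \sum_i w_i(\lambda)=\dlam .
\]
Ridge leverage sampling (RLS) takes $p_i=w_i(\lambda)/\dlam$. Leverage sampling (LS) takes
$p_i=w_i(0)/n$.

\paragraph{Residual correction.}
Start from $\bb^{(1)}=\bb$. For $j=1,\dots,t$, draw a fresh sketch $\Sk^{(j)}$ and set
\begin{equation}
\begin{gathered}
 \Hb_j=\Ab\Sk^{(j)}\Sk^{(j)\ts}\Ab^\ts+\lambda\Ib,\qquad
 \widetilde\xb^{(j)}=\Ab^\ts\Hb_j^{-1}\bb^{(j)},\\
 \bb^{(j+1)}=\bb^{(j)}-\lambda\Hb_j^{-1}\bb^{(j)}-\Ab\widetilde\xb^{(j)} .
\end{gathered}
\label{eq:iteration}
\end{equation}
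The output is $\xhat=\sum_{j=1}^t\widetilde\xb^{(j)}$. With LS or RLS sketches, this is Algorithm~1
of \citet{ma2026}. Define $\eb_j=\Ab^\ts(\Ab\Ab^\ts+\lambda\Ib)^{-1}\bb^{(j+1)}$. Multiplying the
residual update by $\Ab^\ts(\Ab\Ab^\ts+\lambda\Ib)^{-1}$ gives
\begin{equation}
 \eb_j=\eb_{j-1}-\widetilde\xb^{(j)},\qquad \eb_0=\xstar,\qquad \eb_t=\xstar-\xhat .
 \label{eq:errors}
\end{equation}
Thus $\eb_j$ is the error after $j$ steps. It is also the error of one sketched solve whose exact
answer is $\eb_{j-1}$. We write $\Fcal_{j-1}$ for the sigma algebra of everything drawn before
$\Sk^{(j)}$.

\section{Ridge Leverage Sampling}\label{sec:rls}

We first isolate the probabilistic problem. Let $i_1,\dots,i_s$ be i.i.d.\ indices from a finite set,
and consider a symmetric matrix and a vector built from the \emph{same} indices:
\begin{equation}
\begin{aligned}
 \Wb&=\Cb+\sum_{m=1}^s\Yb(i_m), &\qquad& \Cb\succeq0,\quad 0\preceq\Yb(i)\preceq\Ib,\quad \ex\Wb=k\Ib,\\
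 \gb&=\sum_{m=1}^s\hb(i_m), && \ex\,\hb(i_1)=0 .
\end{aligned}
\label{eq:model}
\end{equation}
The matrix $\Cb$ and the maps $\Yb(\cdot)$, $\hb(\cdot)$ are deterministic. For $k>0$ and $c\ge1$,
define
\begin{equation}
 \Phi(k,c)=\min\Big\{c,\;1+(1+2\sqrt k)\Big(\frac6k+c\,e^{-k/2}\Big)\Big\}.
 \label{eq:phi}
\end{equation}
For $k\ge1$ it satisfies
\begin{equation}
 \frac{\Phi(k,c)}{\sqrt k}\le\frac1{\sqrt k}+\frac{18}{k}+3c\,e^{-k/2}.
 \label{eq:phi-simple}
\end{equation}
The following two lemmas control the exponential and the inverse of $\Wb$. Neither involves the
dimension.

\begin{lemma}[Chernoff bound in the semidefinite order]\label{lem:chernoff}
In the model \eqref{eq:model}, let $\theta>0$ and $q=1-e^{-2\theta}$. Then
\begin{align}
 \ex\,e^{-2\theta\Wb}&\preceq e^{-kq}\,\Ib, \label{eq:chernoff}\\
 \rms{e^{-\theta\Wb}\gb}&\le(1+2q\sqrt k)\,e^{-kq/2}\,\rms{\gb}. \label{eq:chernoff-g}
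\end{align}
\end{lemma}

\begin{lemma}[Inverse along a sampled sum]\label{lem:inverse}
In the model \eqref{eq:model}, suppose $k>0$ and $\Cb\succeq(k/c)\Ib$. Then
\[
 \rms{k\Wb^{-1}\gb}\le\Phi(k,c)\,\rms{\gb}.
\]
\end{lemma}

Both are proved in Appendix~\ref{app:chernoff}. The right side of \eqref{eq:chernoff} is the Laplace
transform of a Poisson variable with mean $k$. Taking the trace recovers, for this model, the
estimate behind the lower matrix Chernoff inequality of \citet{tropp2012}. The untraced form lets us
treat one direction without paying for all the others.

We apply Lemma~\ref{lem:inverse} to a single sketched solve. Section~\ref{sec:layer} will need a
general positive definite matrix in place of $\lambda\Ib$, so we allow one now.

\begin{lemma}[One sketched solve]\label{lem:step}
Fix $\Bb\succ0$, $\omega>0$, and $\rb\in\R^n$. Let $\Sk$ be a sketch of size $s$ drawn from $p$, and put
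\[
 \Kb=\Bb+\omega\Ab\Ab^\ts,\quad \Hb=\Bb+\omega\Ab\Sk\Sk^\ts\Ab^\ts,\quad
 \xb=\Ab^\ts\Kb^{-1}\rb,\quad \widetilde\xb=\Ab^\ts\Hb^{-1}\rb .
\]
Suppose $\Kb\preceq c\Bb$ and $v_i:=\omega\ab_i^\ts\Kb^{-1}\ab_i\le sp_i/k$ for every $i$. With
$\Phi=\Phi(k,c)$,
\begin{equation}
 \ex\nrm{\xb-\widetilde\xb}^2\le\frac{\Phi^2}{s}\sum_i\frac{x_i^2v_i}{p_i}\le\frac{\Phi^2}{k}\nrm{\xb}^2,
 \qquad
 \nrm{\ex[\xb-\widetilde\xb]}\le\frac{\Phi}{k}\nrm{\xb}.
 \label{eq:step}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:rls}. Iterating the lemma gives our first main result.

\begin{theorem}[Sharp rate for fresh sampling]\label{thm:main}
Run \eqref{eq:iteration} with independent sketches of sizes $s^{(j)}$, drawn from a distribution
with $p_i\ge w_i(\lambda)/\nu$ for all $i$. One may take $\nu=\dlam$ for RLS and $\nu=n$ for LS. Put
$\Phi_j=\Phi(s^{(j)}/\nu,\clam)\le\clam$. Then
\begin{equation}
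 \ex\nrm{\xhat-\xstar}^2\le\prod_{j=1}^t\frac{\Phi_j^2\,\nu}{s^{(j)}}\;\nrm{\xstar}^2,
 \qquad
 \nrm{\ex[\xhat-\xstar]}\le\prod_{j=1}^t\frac{\Phi_j\,\nu}{s^{(j)}}\;\nrm{\xstar}.
 \label{eq:main}
\end{equation}
In particular, let $\varepsilon\in(0,1)$ and $k_\varepsilon=(\varepsilon^{-1}+21)^2$. If all steps
use a size
\begin{equation}
 s\ge\nu\max\big\{k_\varepsilon,\;2\ln(\clam k_\varepsilon)\big\},
 \label{eq:size}
\end{equation}
then \eqref{eq:goal} holds and $\nrm{\ex[\xhat-\xstar]}\le\varepsilon^{2t}\nrm{\xstar}$. Moreover,
for $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
 \nrm{\eb_t}\le\delta^{-1/2}\varepsilon^t\nrm{\xstar}\qquad\text{simultaneously for all }t\ge0 .
 \label{eq:hp}
\end{equation}
\end{theorem}

The proof, also in Appendix~\ref{app:rls}, conditions on the past as in \citet{ma2026}, with
Lemma~\ref{lem:step} in place of their deterministic bound on the inverse. The right side of
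\eqref{eq:size} is $(1+o(1))\nu\max\{\varepsilon^{-2},2\ln\clam\}$ as this maximum tends to infinity.
The gain is already large for moderate parameters. For $\clam=10^3$ and $\varepsilon=1/2$, the bound
\eqref{eq:mld} asks for $4\cdot10^6\,\dlam$ columns, while \eqref{eq:phi-simple} and \eqref{eq:main}
show that $51\,\dlam$ are enough.

\textbf{Leverage sampling and bias.}
For LS, \eqref{eq:size} is $O(n/\varepsilon^2+n\ln\clam)$, compared with
$(\smax^2/\lambda)^2(n-1)/\varepsilon^2$ in Theorem~3.3 of \citet{ma2026}. Their bias bound
(Theorem~E.3) concerns LS and uses at least order $n\varepsilon^{-2}\ln(n\clam/\varepsilon)$ columns.
Theorem~\ref{thm:main} obtains the same bias at the size \eqref{eq:size}, for RLS as well.

\section{Layered Sampling}\label{sec:layer}

If a sketch misses the $i$th singular direction of a diagonal design, the error in that direction is
multiplied by $\sigma_i^2/\lambda$. A direction with $\sigma_i^2\gg\lambda$ should therefore receive
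about $2\ln(\sigma_i^2/\lambda)$ samples in expectation. RLS gives all such directions nearly the same
number, so all of them pay for the largest. We correct this with extra batches drawn at larger
regularization levels, where only the leading directions have substantial leverage.

Fix $\varepsilon\in(0,1)$ and $\tau\in(0,1]$. Define, for $\ell\ge0$,
\begin{equation}
 \Delta_\ell=\Big(\frac{14}{\tau\varepsilon}\Big)^2(1+\tau)^\ell,\qquad
 k_\ell=2(1+\tau)\Delta_\ell,\qquad
 \lambda_0=\lambda,\qquad \lambda_{\ell+1}=e^{\Delta_\ell}\lambda_\ell .
 \label{eq:schedule}
\end{equation}
Let $L$ be the least positive integer with $\lambda_L\ge\smax^2$. Put
$\eta_\ell=\lambda/\lambda_\ell$ for $\ell<L$, put $\eta_L=0$, and set
$\omega_\ell=\eta_\ell-\eta_{\ell+1}$. These weights are positive and sum to one. The \emph{layered
sketch} is
\begin{equation}
 \Sk=\big[\sqrt{\omega_0}\,\Sk_0\;\;\cdots\;\;\sqrt{\omega_{L-1}}\,\Sk_{L-1}\big],
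 \label{eq:layered}
\end{equation}
where the $\Sk_\ell$ are independent and $\Sk_\ell$ is an RLS sketch at level $\lambda_\ell$ of size
$s_\ell=\lceil k_\ell d_{\lambda_\ell}\rceil$ (Algorithm~\ref{alg:layer}). It is an unbiased column
sampling matrix, and its law does not depend on $\bb$.

\begin{lemma}[One layered solve]\label{lem:layer}
Build $\Sk$ as above from any positive sequences $(\Delta_\ell)$ and $(k_\ell)$ for which $L$ is
finite. For $\rb\in\R^n$, let $\xb=\Ab^\ts(\Ab\Ab^\ts+\lambda\Ib)^{-1}\rb$ and
$\widetilde\xb=\Ab^\ts(\Ab\Sk\Sk^\ts\Ab^\ts+\lambda\Ib)^{-1}\rb$. Then
\[
 \rms{\xb-\widetilde\xb}\le\Big(\prod_{\ell=0}^{L-1}(1+\rho_\ell)-1\Big)\nrm{\xb},
 \qquad \rho_\ell=\frac{\Phi(k_\ell,2e^{\Delta_\ell})}{\sqrt{k_\ell}} .
\]
\end{lemma}

\begin{theorem}[Fresh layered sampling]\label{thm:layer}
Run \eqref{eq:iteration} with independent layered sketches and the schedule \eqref{eq:schedule}. Then
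\eqref{eq:goal} holds for every $t$, and \eqref{eq:hp} holds with probability at least $1-\delta$.
The number of columns per iteration satisfies
\begin{equation}
 s\le(2+7\tau)\,\Dlam+\frac{784\,\dlam}{\tau^2\varepsilon^2}+1 .
 \label{eq:layer-size}
\end{equation}
\end{theorem}

The proofs in Appendix~\ref{app:layer} reveal the batches one at a time, replacing the unrevealed
ones by their means. When batch $\ell$ is revealed, those means act as a regularizer. The batch
therefore faces a condition number of at most $2e^{\Delta_\ell}$, whatever the value of $\clam$. The
total size is a Riemann sum for $2\int_\lambda^\infty d_z\,\mathrm{d}z/z=2\Dlam$.

\begin{corollary}[Polynomial decay]\label{cor:poly}
Suppose $\sigma_n^2<\lambda$, and $\sigma_i^2\le\kappa\,(j/i)^\beta\sigma_j^2$ for all $i\le j$, where
$\kappa\ge1$ and $\beta\ge0$. Then $\Dlam\le2(1+\beta+\ln\kappa)\dlam$. Hence layered sampling with
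$\tau=1$ achieves \eqref{eq:goal} with
\[
 s\le\big(784\,\varepsilon^{-2}+18(1+\beta+\ln\kappa)\big)\dlam+1 .
\]
\end{corollary}

The corollary is proved in Appendix~\ref{app:layer}. It makes no assumption on the singular vectors
or on $\clam$. By Theorem~\ref{thm:lower-rls}(a) below, RLS needs $\Omega(\dlam\ln\dlam)$ columns on
some designs with $\sigma_i^2=i^{-\beta}$ and $\beta>1$, so the separation is between the two
sampling rules and not merely between their analyses.

\section{Residual-Aware Sampling}\label{sec:aware}

\citet{ma2026} also let the probabilities depend on the residual. They measure a distribution
$p^{(j)}$ by the variance factor
\[
 R^{(j)}=\frac{\sum_i(\eb_{j-1})_i^2\,w_i(\lambda)/p_i^{(j)}}{\dlam\nrm{\eb_{j-1}}^2},
\]
with $R^{(j)}=1$ if $\eb_{j-1}=0$. Their Theorem~F.2 gives the rate $\clam\sqrt{R^{(j)}\dlam/s}$ at
step $j$. For their defensive mixture, which keeps a weight $\alpha$ on RLS, the factor $\clam$ can be
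removed.

\begin{corollary}[Mixtures]\label{cor:mix}
Suppose $p^{(j)}$ is $\Fcal_{j-1}$-measurable with $p^{(j)}_i\ge\alpha w_i(\lambda)/\dlam$, and that
$\Sk^{(j)}$ is, conditionally on $\Fcal_{j-1}$, a sketch of size $s$ drawn from $p^{(j)}$. If
$k=\alpha s/\dlam$ satisfies $k\ge\max\{1,2\ln(\clam k)\}$, then with probability at least $1-\delta$,
for all $t$,
\[
 \nrm{\eb_t}\le\delta^{-1/2}\Big(1+\frac{21}{\sqrt k}\Big)^t
 \prod_{j=1}^t\sqrt{\frac{R^{(j)}\dlam}{s}}\;\nrm{\xstar}.
\]
\end{corollary}

Appendix~\ref{app:rls} contains the proof. Above the logarithmic threshold, the variance factor alone
determines the leading term of the bound.

\section{Lower Bounds}\label{sec:lower}

For any spectrum $\Sig=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, consider the design
\begin{equation}
 \Ab=\tfrac1{\sqrt2}\,[\,\Sig\;\;\Sig\,]\in\R^{n\times2n},
 \label{eq:hard}
\end{equation}
whose singular values are $\sigma_1,\dots,\sigma_n$. Coupon collector arguments on this design match
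our upper bounds.

\begin{theorem}[Ridge leverage sampling]\label{thm:lower-rls}
Run \eqref{eq:iteration} on \eqref{eq:hard} with independent RLS sketches of size $s$. Fix $t\ge1$
and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\dlam>1$ and \eqref{eq:goal} holds for every $\bb$, then
$s\ge2(\dlam-1)\ln\big((\clam-1)/\varepsilon\big)$.
\item[(b)] If all $\sigma_i$ are equal, $\clam\ge4$, and \eqref{eq:goal} holds for some $\bb\ne0$, then
\[
 s\ge\max\Big\{\Big(1-\frac1\clam\Big)^2\frac{n-1}{\varepsilon^2}-6n,\;\;
 2(n-1)\ln\frac{\clam-1}{\varepsilon}\Big\}.
\]
\item[(c)] If all $\sigma_i$ are equal, $\bb$ is the all-ones vector, and $s\le k(n-1)$, then with
probability at least $1-4e^{kt}/n$,
\[
 \nrm{\xhat-\xstar}^2\ge\tfrac12\big((\clam-1)^2e^{-k}\big)^t\nrm{\xstar}^2 .
\]
\end{enumerate}
\end{theorem}

As $n$ and $\clam$ grow, the bound in (b) is $(1-o(1))\dlam\max\{\varepsilon^{-2},2\ln\clam\}$,
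uniformly in $\varepsilon$. This matches \eqref{eq:size}. Part (c) shows that the threshold is not
caused by rare runs. If $k<2\ln(\clam-1)$ and $n$ is large, a typical run has exponentially growing
error over any fixed horizon.

Call $\Sk$ an \emph{$L$-batch sketch} if its columns sample indices in $L$ independent batches of
deterministic sizes, and the indices within each batch are i.i.d. The batch distributions may depend
on $\Ab$ and $\lambda$, but not on the residual. The rescaling is arbitrary. RLS, LS, and uniform
sampling have $L=1$, and \eqref{eq:layered} is an $L$-batch sketch.

\begin{theorem}[Arbitrary probabilities and rescaling]\label{thm:lower-batch}
Run \eqref{eq:iteration} on \eqref{eq:hard} with independent copies of an $L$-batch sketch having $s$
columns. If $\ex\nrm{\xhat-\xstar}^2\le\nrm{\xstar}^2$ for some $t\ge1$ and every $\bb$, then for every
integer $m\ge2$,
\[
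 s\ge2\Big(1-\frac1m\Big)\big(\Dlam-2\dlam-Lm\ln\clam\big).
\]
\end{theorem}

To compare with \eqref{eq:layer-size}, take any spectrum and repeat each singular value $N$ times.
This multiplies $\Dlam$ and $\dlam$ by $N$, and changes neither $\clam$ nor the number of layers. With
$m=\lceil\sqrt N\rceil$ and $N\to\infty$, the lower bound becomes $(2-o(1))\Dlam-4\dlam$. The
coefficient of $\Dlam$ in \eqref{eq:layer-size} therefore cannot be taken below $2$. Both theorems are
proved in Appendix~\ref{app:lower}.

\section{Conclusion}

We have determined, to leading order, the worst-case number of fresh ridge leverage samples needed
for mean square contraction in the framework of \citet{chowdhury2018} and \citet{ma2026}. Accuracy and
conditioning contribute separate terms, and the second is only logarithmic. Layering replaces that
term by a log-determinant, which is proportional to the effective dimension for polynomial spectra.

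Our results are theoretical and assume exact arithmetic. The schedule \eqref{eq:schedule} is chosen for
a short proof and its constants are large, so the advantage of layering proved in
Theorem~\ref{thm:layer} is asymptotic. Lemma~\ref{lem:layer} applies to other schedules as well. We do
not know whether a single i.i.d.\ batch with the standard rescaling can attain the log-determinant
bound, or whether residual-aware probabilities can beat it over many iterations.

\appendix

\section{Algorithm and running time}\label{app:alg}

\begin{algorithm}[htbp]
\caption{Layered sketch}\label{alg:layer}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Ab$; $\lambda>0$; $\varepsilon\in(0,1)$; $\tau\in(0,1]$.
\STATE Compute $L$ and $(\lambda_\ell,k_\ell,\omega_\ell)_{\ell<L}$ as in Section~\ref{sec:layer}.
\FOR{$\ell=0,\dots,L-1$}
\STATE Draw a sketch $\Sk_\ell$ of size $\lceil k_\ell d_{\lambda_\ell}\rceil$ from
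$p_i=w_i(\lambda_\ell)/d_{\lambda_\ell}$.
\ENDFOR
\STATE \textbf{Return:} $\Sk=[\sqrt{\omega_0}\,\Sk_0\;\cdots\;\sqrt{\omega_{L-1}}\,\Sk_{L-1}]$.
\end{algorithmic}
\end{algorithm}

Like \citet{ma2026}, we regard the scores as given. They are computed once and reused in all
iterations. The layered sketch needs them at $L=O(1+\tau^{-1}\ln(1+\ln\clam))$ levels, because
$\Delta_{L-2}\le\ln\clam$ when $L\ge2$. Our proofs use only lower bounds on $sp_i$. Probabilities that
are too small by a constant factor can thus be offset by the same factor in the sample size. One step
of \eqref{eq:iteration} costs $O(\operatorname{nnz}(\Ab)+ns\min\{n,s\})$ operations, using the Woodbury
identity when $s<n$.

\section{Related work}\label{app:related}

\paragraph{Fresh sketches in iterative solvers.}
The iteration is due to \citet{chowdhury2018}. The reduction of one step to a sketched matrix-vector
product comes from \citet{kacham2022} and \citet{ma2026}. The latter also introduced the conditional
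mean square recursion and the mixture analyzed here. Refreshed sketches for least squares go back to
\citet{pilanci2016}. Rates of the form dimension over sketch size are known for Gaussian sketches
\citep{lacotte2019} and for sparse embeddings \citep{less2021}. For sampling, \citet{niu2025} obtain
problem-independent rates and precise bias estimates. Their expectations are conditioned on a
high-probability event, and they oversample by a logarithm of the effective dimension.

\paragraph{Matrix concentration.}
Matrix Chernoff bounds \citep{aw2002,tropp2012} control an expected trace exponential, and their
intrinsic dimension versions \citep{hsu2012} still carry a trace factor. \citet{ht1999} bound expected
exponentials in the semidefinite order for Gaussian models with operator coefficients.
Lemma~\ref{lem:chernoff} is a bound of that kind for bounded positive summands. In its proof we view a
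random matrix as a multiplication operator on a graded $L^2$ space. \citet{heidary2026} uses this
representation for sparse embeddings, and \citet{bandeira2026} use Fock space operators for Gaussian
series. Conjugation by an exponential weight is the method of \citet{combes1973} and
\citet{davies1987}. Letting the norm vary along the flow is modeled on \citet{gross1975}.

\paragraph{Column selection at several scales.}
Chains of regularization levels are a standard device for estimating leverage scores
\citep{kapralov2014,rudi2018}. Log-determinants bound sums of online leverage scores \citep{cmp2016}.
Those works build embeddings and oversample logarithmically. Sequential barrier methods produce
embeddings with a linear number of columns \citep{bss2012,cnw2016}. They reweight the candidates after
each selection, and so lie outside the independent sampling framework considered here.

\section{Exponential and inverse bounds}\label{app:chernoff}

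\subsection{An inequality for one draw}

\begin{lemma}\label{lem:draw}
Let $\Yb$ be a random symmetric matrix with $0\preceq\Yb\preceq\Ib$ and
$\Ybar:=\ex\Yb\preceq\mu\Ib$, where $\mu>0$. Put $\Zb=\Yb+\mu\Ib-\Ybar$. Let $\beta>0$, $\chi\ge1$, and
$\gamma=1-\chi^2/(1+\beta)$. For every fixed vector $\zb$ and every square integrable random vector
$\fb$ with $\ex\fb=0$,
\begin{equation}
 \ex\big[\zb^\ts\Zb\zb+2\chi\,\zb^\ts\Zb\fb+\fb^\ts\Zb\fb+\beta\nrm{\fb}^2\big]
 \ge\gamma\mu\,\ex\nrm{\zb+\fb}^2 .
 \label{eq:draw}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1 (eliminate $\zb$).}
Let $\vb=\ex[\Yb\fb]$. Since $\fb$ is centered, $\vb=\ex[\Zb\fb]=\ex[(\Yb-\Ybar)\fb]$. Also
$\ex\Zb=\mu\Ib$. The left side of \eqref{eq:draw} minus the right side is therefore
\[
 \mu(1-\gamma)\nrm{\zb}^2+2\chi\,\zb^\ts\vb+\ex[\fb^\ts\Zb\fb]+(\beta-\gamma\mu)\,\ex\nrm{\fb}^2 .
\]
The first two terms sum to at least $-\chi^2\nrm{\vb}^2/(\mu(1-\gamma))=-(1+\beta)\nrm{\vb}^2/\mu$.

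Put $\mu_0=\min\{\mu,1\}$ and $r=\beta-\mu_0\beta/(1+\beta)$. Then $\Ybar\preceq\mu_0\Ib$, so
$\Zb\succeq\Yb+(\mu-\mu_0)\Ib$. Because $\gamma\le\beta/(1+\beta)<1$, we have
$(\mu-\mu_0)+\beta-\gamma\mu\ge\beta-\gamma\mu_0\ge r$. As $\mu_0\le\mu$, it suffices to prove
\begin{equation}
 \ex[\fb^\ts\Yb\fb]+r\,\ex\nrm{\fb}^2\ge(1+\beta)\nrm{\vb}^2/\mu_0 .
 \label{eq:draw-reduced}
\end{equation}
From the definition of $r$,
\begin{equation}
 r\ge\beta(1-\mu_0),\qquad r\ge\frac{\beta^2}{1+\beta}>0 .
 \label{eq:r}
\end{equation}

\emph{Step 2 (two squares).}
Let $\vb_0=\vb/\mu_0$. Expanding $\ex[(\fb-\vb_0)^\ts\Yb(\fb-\vb_0)]\ge0$ gives
\begin{equation}
 \ex[\fb^\ts\Yb\fb]\ge\vb_0^\ts(2\mu_0\Ib-\Ybar)\vb_0 .
 \label{eq:sq1}
\end{equation}
Since $\Yb^2\preceq\Yb$, we have $\ex(\Yb-\Ybar)^2\preceq\Ybar-\Ybar^2$. Expanding
$r\,\ex\nrm{\fb-(\beta/r)(\Yb-\Ybar)\vb_0}^2\ge0$ thus gives
\begin{equation}
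 r\,\ex\nrm{\fb}^2\ge\vb_0^\ts\Big(2\beta\mu_0\Ib-\frac{\beta^2}{r}(\Ybar-\Ybar^2)\Big)\vb_0 .
 \label{eq:sq2}
\end{equation}
Every eigenvalue $y$ of $\Ybar$ lies in $[0,\mu_0]\subseteq[0,1]$. By \eqref{eq:r},
\[
 \frac{\beta^2}{r}\,y(1-y)=\frac{\beta^2(1-\mu_0)}{r}\,y+\frac{\beta^2}{r}\,y(\mu_0-y)
 \le\beta y+(1+\beta)(\mu_0-y)=(1+\beta)\mu_0-y .
\]
Hence $(\beta^2/r)(\Ybar-\Ybar^2)\preceq(1+\beta)\mu_0\Ib-\Ybar$. Insert this in \eqref{eq:sq2} and add
\eqref{eq:sq1}. The terms in $\Ybar$ cancel, leaving the lower bound $(1+\beta)\mu_0\nrm{\vb_0}^2$.
This is \eqref{eq:draw-reduced}.
\end{proof}

\subsection{The exponential}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chernoff}}]
If $k=0$, then $\Wb=0$ and both claims are immediate. Assume $k>0$ and put $\mu=k/s$ and
$\Ybar=\ex\Yb(i_1)$. Then $\Cb=s(\mu\Ib-\Ybar)\succeq0$, so $\Ybar\preceq\mu\Ib$ and
\[
 \Wb=\sum_{m=1}^s\Zb_m,\qquad \Zb_m=\Yb(i_m)+\mu\Ib-\Ybar .
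\]

\emph{Step 1 (operators on random vectors).}
Let $\mathcal H$ be the finite-dimensional space of vector-valued functions of $(i_1,\dots,i_s)$, with
inner product $\langle\phi,\psi\rangle=\ex[\phi^\ts\psi]$. The matrices $\Zb_m$ and $\Wb$ act on
$\mathcal H$ by pointwise multiplication and are self-adjoint. Let $P_m$ average over $i_m$ with the
other indices fixed, and let $Q_m=\mathrm{id}-P_m$. These are commuting orthogonal projections, and
$\Zb_m$ commutes with $P_l$ for $l\ne m$. For $u>0$, define
\[
 N=\sum_{m=1}^sQ_m,\qquad T_u=u^{N/2}=\prod_{m=1}^s(P_m+\sqrt u\,Q_m).
\]
A constant vector $\zb$ satisfies $T_u\zb=\zb$. Each summand $\hb(i_m)$ of $\gb$ is fixed by $Q_m$ and
by every $P_l$ with $l\ne m$. Therefore $T_u\gb=\sqrt u\,\gb$.

\emph{Step 2 (a lower bound after conjugation).}
Only the $m$th factor of $T_u$ fails to commute with $\Zb_m$. For $\phi\in\mathcal H$ and
$\chi=(u^{1/2}+u^{-1/2})/2\ge1$, it follows that
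\begin{align*}
 \langle\phi,T_u\Zb_mT_u^{-1}\phi\rangle
 &=\big\langle P_m\phi+u^{1/2}Q_m\phi,\;\Zb_m(P_m\phi+u^{-1/2}Q_m\phi)\big\rangle\\
 &=\langle P_m\phi,\Zb_mP_m\phi\rangle+2\chi\langle P_m\phi,\Zb_mQ_m\phi\rangle
   +\langle Q_m\phi,\Zb_mQ_m\phi\rangle .
\end{align*}
Condition on all indices except $i_m$. Then $P_m\phi$ is fixed and $Q_m\phi$ is centered, so
Lemma~\ref{lem:draw} applies with $\zb=P_m\phi$ and $\fb=Q_m\phi$. Taking expectations and summing over
$m$ gives, for every $\beta>0$,
\begin{equation}
 \langle\phi,(T_u\Wb T_u^{-1}+\beta N)\phi\rangle\ge k\gamma\,\rms{\phi}^2,
 \qquad \gamma=1-\frac{(1+u)^2}{4u(1+\beta)} .
 \label{eq:coercive}
\end{equation}

\emph{Step 3 (a moving weight).}
Fix $\zeta\in(0,1)$. For $r\in[0,\theta]$, define
\[
 x(r)=\zeta e^{-r},\qquad y(r)=\zeta e^{r-2\theta},\qquad u(r)=\frac{1-y(r)}{1-x(r)},\qquad
 \beta(r)=-\frac{u'(r)}{2u(r)} .
\]
Both $x$ and $y$ lie in $(0,1)$. Using $x'=-x$ and $y'=y$, we find
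\[
 \beta=\frac12\Big(\frac{x}{1-x}+\frac{y}{1-y}\Big)>0,\qquad
 1+\beta=\frac{2-x-y}{2(1-x)(1-y)},\qquad
 \frac{(1+u)^2}{4u}=\frac{(2-x-y)^2}{4(1-x)(1-y)} .
\]
The coefficient in \eqref{eq:coercive} is therefore $\gamma=(x+y)/2$. Furthermore,
\[
 \int_0^\theta2\gamma(r)\,\mathrm{d}r=\zeta q,\qquad u(\theta)=1,\qquad u(0)=1+\frac{\zeta q}{1-\zeta} .
\]
For $\psi\in\mathcal H$, let $\phi(r)=T_{u(r)}e^{-r\Wb}\psi$. Then
$\phi'=-(\beta N+T_u\Wb T_u^{-1})\phi$, and \eqref{eq:coercive} yields
$\frac{\mathrm{d}}{\mathrm{d}r}\rms{\phi}^2\le-2k\gamma\rms{\phi}^2$. Integrating from $0$ to $\theta$,
\begin{equation}
 \rms{e^{-\theta\Wb}\psi}^2\le e^{-\zeta kq}\,\rms{T_{u(0)}\psi}^2 .
 \label{eq:master}
\end{equation}

\emph{Step 4 (conclude).}
For a constant $\psi=\zb$, \eqref{eq:master} reads
$\zb^\ts\ex[e^{-2\theta\Wb}]\zb\le e^{-\zeta kq}\nrm{\zb}^2$. Letting $\zeta\uparrow1$ proves
\eqref{eq:chernoff}.

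For $\psi=\gb$, put $a=q\sqrt k$ and $b=a/(1+a)\in(0,1)$. We claim that
\begin{equation}
 \rms{e^{-\theta\Wb}\gb}^2\le(1+a)^2e^{b-kq}\,\rms{\gb}^2 .
 \label{eq:first-level}
\end{equation}
If $b\ge kq$, this holds because $\nrm{e^{-\theta\Wb}}\le1$. Otherwise take $\zeta=1-b/(kq)$. Then
$\zeta kq=kq-b$ and $u(0)\le1+kq^2/b=1+a(1+a)\le(1+a)^2$, so \eqref{eq:master} gives
\eqref{eq:first-level}. Finally, $e^b\le1+2b=(1+3a)/(1+a)$, and hence
$(1+a)^2e^b\le(1+a)(1+3a)\le(1+2a)^2$. This proves \eqref{eq:chernoff-g}.
\end{proof}

\subsection{The inverse}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:inverse}}]
Since $\Wb\succeq(k/c)\Ib$, we have $\nrm{k\Wb^{-1}}\le c$. This gives the first entry of the minimum
in \eqref{eq:phi}.

For the second entry, note that $\Wb-(k/c)\Ib$ satisfies \eqref{eq:model} with $k-k/c$ in place of
$k$. Write $\Wb^{-1}=\int_0^\infty e^{-\theta\Wb}\,\mathrm{d}\theta$. Minkowski's inequality and
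\eqref{eq:chernoff-g} give $\rms{k\Wb^{-1}\gb}\le J\,\rms{\gb}$, where
\[
 J=k\int_0^\infty e^{-\theta k/c}\,(1+2q\sqrt k)\,e^{-(k-k/c)q/2}\,\mathrm{d}\theta,
 \qquad q=1-e^{-2\theta}.
\]
Put $h=k/2$ and $F(q)=\big((1-q)e^q\big)^{h/c}$. The function $F$ decreases from $1$ to $0$ on $[0,1]$,
and
\begin{equation}
 -F'(q)=\frac hc\cdot\frac{q}{1-q}\,F(q).
 \label{eq:F}
\end{equation}
Change variables using $\mathrm{d}\theta=\mathrm{d}q/(2(1-q))$ and $e^{-\theta k/c}=(1-q)^{h/c}$. Since
$\frac{1+2q\sqrt k}{1-q}=1+(1+2\sqrt k)\frac q{1-q}$,
\[
 J=h\int_0^1\frac{1+2q\sqrt k}{1-q}\,F(q)e^{-hq}\,\mathrm{d}q
 \le1+(1+2\sqrt k)\,h\int_0^1\frac{q}{1-q}\,F(q)e^{-hq}\,\mathrm{d}q .
\]
Split $e^{-hq}=e^{-h}+(e^{-hq}-e^{-h})$ in the last integral. By \eqref{eq:F},
\[
 h\int_0^1\frac q{1-q}\,F(q)e^{-h}\,\mathrm{d}q=c\,e^{-h}.
\]
For the other part, use $F\le1$ and $1-e^{-h(1-q)}\le\min\{1,h(1-q)\}$:
\[
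 \frac q{1-q}\,(e^{-hq}-e^{-h})=\Big(q+\frac{q^2}{1-q}\Big)\big(1-e^{-h(1-q)}\big)e^{-hq}
 \le(q+hq^2)e^{-hq}.
\]
As $h\int_0^\infty(q+hq^2)e^{-hq}\,\mathrm{d}q=3/h=6/k$, we obtain
$J\le1+(1+2\sqrt k)(6/k+ce^{-k/2})$.
\end{proof}

\section{Ridge Leverage Analysis}\label{app:rls}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
Let $\Xb=\sqrt\omega\,\Ab^\ts\Kb^{-1/2}$ and $\Mb=\Kb^{-1/2}\Hb\Kb^{-1/2}$. Then $\nrm{\Xb}\le1$, the
$i$th row $\Xb_{i\ast}$ has squared norm $v_i$, and $\Mb-\Ib=\Xb^\ts(\Sk\Sk^\ts-\Ib)\Xb$. The matrix
\[
 \Wb:=k\Mb=k\Kb^{-1/2}\Bb\Kb^{-1/2}+\sum_{m=1}^s\frac{k}{sp_{i_m}}\,\Xb_{i_m\ast}^\ts\Xb_{i_m\ast}
\]
has the form \eqref{eq:model}. Indeed, its mean is $k\Ib$, and each summand has norm
$kv_{i_m}/(sp_{i_m})\le1$. Its deterministic part is at least $(k/c)\Ib$.

For a fixed $\vb\in\R^d$, define
\[
 \gb(\vb)=\Xb^\ts(\Sk\Sk^\ts-\Ib)\vb
 =\frac1s\sum_{m=1}^s\Big(\frac{(\vb)_{i_m}}{p_{i_m}}\Xb_{i_m\ast}^\ts-\Xb^\ts\vb\Big).
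\]
The summands are i.i.d.\ and centered, so $\gb(\vb)$ also has the form \eqref{eq:model}, and
\begin{equation}
 \rms{\gb(\vb)}^2\le\frac1s\sum_i\frac{(\vb)_i^2\,\nrm{\Xb_{i\ast}}^2}{p_i}\le\frac{\nrm{\vb}^2}{k}.
 \label{eq:variance}
\end{equation}
The resolvent identity gives
\begin{equation}
 \xb-\widetilde\xb=\Ab^\ts\Hb^{-1}(\Hb-\Kb)\Kb^{-1}\rb
 =\omega\Ab^\ts\Hb^{-1}\Ab(\Sk\Sk^\ts-\Ib)\xb=\Xb\Mb^{-1}\gb(\xb).
 \label{eq:identity}
\end{equation}
By Lemma~\ref{lem:inverse}, $\rms{\Mb^{-1}\gb(\xb)}\le\Phi\rms{\gb(\xb)}$. Together with
\eqref{eq:variance}, this proves the mean square bounds.

For the bias, fix a unit vector $\zb\in\R^n$. We have $\ex\gb(\xb)=0$ and
$(\Mb^{-1}-\Ib)\zb=-\Mb^{-1}\gb(\Xb\zb)$. Cauchy--Schwarz, Lemma~\ref{lem:inverse}, and
\eqref{eq:variance} now give
\[
 \big|\zb^\ts\ex[\Mb^{-1}\gb(\xb)]\big|
 =\big|\ex\big[((\Mb^{-1}-\Ib)\zb)^\ts\gb(\xb)\big]\big|
 \le\Phi\,\rms{\gb(\Xb\zb)}\,\rms{\gb(\xb)}\le\frac\Phi k\nrm{\xb}.
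\]
Take the supremum over $\zb$ and use \eqref{eq:identity} with $\nrm{\Xb}\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The choice $\nu=n$ is valid for LS because $w_i(\lambda)\le w_i(0)$. Condition on $\Fcal_{j-1}$ and
apply Lemma~\ref{lem:step} with $\Bb=\lambda\Ib$, $\omega=1$, $\rb=\bb^{(j)}$, $c=\clam$, and
$k=s^{(j)}/\nu$. Here $v_i=w_i(\lambda)\le\nu p_i=s^{(j)}p_i/k$. By \eqref{eq:errors}, $\xb=\eb_{j-1}$
and $\xb-\widetilde\xb=\eb_j$. Hence
\begin{equation}
 \ex\big[\nrm{\eb_j}^2\mid\Fcal_{j-1}\big]\le\frac{\Phi_j^2\,\nu}{s^{(j)}}\,\nrm{\eb_{j-1}}^2 .
 \label{eq:recursion}
\end{equation}
The tower property gives the first bound in \eqref{eq:main}. The vector $\eb_j$ is linear in
$\bb^{(j)}$, which is independent of $\Sk^{(j)}$. Thus $\ex\eb_j$ is the mean error of one solve with
$\rb=\ex\bb^{(j)}$, whose exact answer is $\ex\eb_{j-1}$. Lemma~\ref{lem:step} gives
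$\nrm{\ex\eb_j}\le(\Phi_j\nu/s^{(j)})\nrm{\ex\eb_{j-1}}$, and the second bound follows.

\emph{Common sketch size.}
Under \eqref{eq:size}, $k=s/\nu$ satisfies $k\ge k_\varepsilon$ and
$\clam e^{-k/2}\le1/k_\varepsilon$. By \eqref{eq:phi-simple},
\[
 \frac{\Phi(k,\clam)}{\sqrt k}\le\frac1{\sqrt{k_\varepsilon}}+\frac{21}{k_\varepsilon}
 \le\frac1{\sqrt{k_\varepsilon}-21}=\varepsilon .
\]
Since $\Phi\ge1$, we get $\Phi/k\le\Phi^2/k\le\varepsilon^2$. This proves \eqref{eq:goal} and the bias
claim. By \eqref{eq:recursion}, $\varepsilon^{-2j}\nrm{\eb_j}^2$ is a nonnegative supermartingale. Ville's
maximal inequality states that such a process ever exceeds $1/\delta$ times its initial value with
probability at most $\delta$. This is \eqref{eq:hp}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:mix}}]
Conditionally on $\Fcal_{j-1}$, Lemma~\ref{lem:step} applies as above with $k=\alpha s/\dlam$. Its
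first inequality gives
$\ex[\nrm{\eb_j}^2\mid\Fcal_{j-1}]\le\Phi^2R^{(j)}(\dlam/s)\nrm{\eb_{j-1}}^2$, where
$\Phi=\Phi(k,\clam)$. The factor $R^{(j)}$ is positive and $\Fcal_{j-1}$-measurable. Therefore
$\nrm{\eb_t}^2/\prod_{j\le t}(\Phi^2R^{(j)}\dlam/s)$ is a nonnegative supermartingale, and Ville's
inequality applies. Finally, $\clam e^{-k/2}\le1/k$ and \eqref{eq:phi-simple} give
$\Phi\le1+21/\sqrt k$.
\end{proof}

\section{Layered Sampling Analysis}\label{app:layer}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:layer}}]
For $\ell=0,\dots,L$, define
\[
 \Fb_\ell=\lambda\Ib+\sum_{l<\ell}\omega_l\Ab\Sk_l\Sk_l^\ts\Ab^\ts,\qquad
 \Kb_\ell=\Fb_\ell+\eta_\ell\Ab\Ab^\ts,\qquad \xb_\ell=\Ab^\ts\Kb_\ell^{-1}\rb .
\]
Since $\eta_0=1$ and $\eta_L=0$, we have $\xb_0=\xb$ and $\xb_L=\widetilde\xb$. Fix $\ell<L$ and
condition on $\Sk_0,\dots,\Sk_{\ell-1}$. The matrix $\Bb=\Fb_\ell+\eta_{\ell+1}\Ab\Ab^\ts$ is then
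fixed, and
\[
 \Kb_\ell=\Bb+\omega_\ell\Ab\Ab^\ts,\qquad \Kb_{\ell+1}=\Bb+\omega_\ell\Ab\Sk_\ell\Sk_\ell^\ts\Ab^\ts .
\]
We check the two hypotheses of Lemma~\ref{lem:step}, for every realization of the earlier batches.

\emph{Leverage.}
We have $\Kb_\ell\succeq\lambda\Ib+\eta_\ell\Ab\Ab^\ts=\eta_\ell(\Ab\Ab^\ts+\lambda_\ell\Ib)$ and
$\omega_\ell\le\eta_\ell$. With $p_i=w_i(\lambda_\ell)/d_{\lambda_\ell}$, this gives
\[
 \omega_\ell\,\ab_i^\ts\Kb_\ell^{-1}\ab_i\le w_i(\lambda_\ell)=d_{\lambda_\ell}p_i\le s_\ell p_i/k_\ell .
\]

\emph{Conditioning.}
If $\ell<L-1$, then $\eta_\ell=e^{\Delta_\ell}\eta_{\ell+1}$, so $\Kb_\ell\preceq e^{\Delta_\ell}\Bb$.
If $\ell=L-1$, then $\Bb=\Fb_\ell\succeq\lambda\Ib$ and
$\eta_\ell\smax^2\le\eta_\ell\lambda_L=\lambda e^{\Delta_\ell}$, so
$\Kb_\ell\preceq(1+e^{\Delta_\ell})\Bb$. In both cases $c=2e^{\Delta_\ell}$ is admissible.

Apply Lemma~\ref{lem:step} and then average over the earlier batches. The result is
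$\rms{\xb_{\ell+1}-\xb_\ell}\le\rho_\ell\rms{\xb_\ell}$. By the triangle inequality, the numbers
$E_\ell=\nrm{\xb}+\rms{\xb_\ell-\xb}$ satisfy $E_{\ell+1}\le(1+\rho_\ell)E_\ell$. Since
$E_0=\nrm{\xb}$, the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:layer}}]
\emph{Contraction.}
The schedule \eqref{eq:schedule} gives $k_\ell\ge2\Delta_\ell$,
$k_\ell/2-\Delta_\ell=\tau\Delta_\ell$, and $\tau\sqrt{\Delta_\ell}\ge14$. By \eqref{eq:phi-simple} and
$e^{-z}\le1/z$,
\[
 \rho_\ell\le\frac1{\sqrt{2\Delta_\ell}}+\frac9{\Delta_\ell}+6e^{-\tau\Delta_\ell}
 \le\Big(\frac1{\sqrt2}+\frac{15}{14}\Big)\frac1{\sqrt{\Delta_\ell}}\le\frac2{\sqrt{\Delta_\ell}} .
\]
For $\tau\le1$,
$\sum_{\ell\ge0}(1+\tau)^{-\ell/2}=\sqrt{1+\tau}\,(\sqrt{1+\tau}+1)/\tau\le7/(2\tau)$. Hence
\[
 \sum_\ell\rho_\ell\le2\cdot\frac{\tau\varepsilon}{14}\cdot\frac7{2\tau}=\frac\varepsilon2,
 \qquad \prod_\ell(1+\rho_\ell)-1\le e^{\varepsilon/2}-1\le\varepsilon .
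\]
Lemma~\ref{lem:layer} with $\rb=\bb^{(j)}$ now gives
$\ex[\nrm{\eb_j}^2\mid\Fcal_{j-1}]\le\varepsilon^2\nrm{\eb_{j-1}}^2$. The tower property proves
\eqref{eq:goal}, and Ville's inequality proves \eqref{eq:hp}.

\emph{Size.}
The effective dimension $d_z$ decreases in $z$. For $\ell\ge1$, this implies
$\Delta_{\ell-1}d_{\lambda_\ell}\le\int_{\lambda_{\ell-1}}^{\lambda_\ell}d_z\,\mathrm{d}z/z$. Also
\[
 \int_\lambda^\infty d_z\,\frac{\mathrm{d}z}{z}
 =\sum_i\int_\lambda^\infty\Big(\frac1z-\frac1{z+\sigma_i^2}\Big)\mathrm{d}z=\Dlam .
\]
Using $k_0\le4\Delta_0$ and $k_\ell=2(1+\tau)^2\Delta_{\ell-1}$, we obtain
\[
 s\le L+\sum_{\ell<L}k_\ell d_{\lambda_\ell}\le L+4\Delta_0\dlam+2(1+\tau)^2\Dlam .
\]
If $L\ge2$, then $\lambda_{L-1}<\smax^2$, so $(L-1)\Delta_0\le\ln(\smax^2/\lambda)\le\Dlam$. In all
cases, $L\le1+\Dlam/\Delta_0\le1+\tau\Dlam$. Since $2(1+\tau)^2+\tau\le2+7\tau$ and
$4\Delta_0=784/(\tau\varepsilon)^2$, this proves \eqref{eq:layer-size}.
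\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:poly}}]
Put $y_i=\sigma_i^2/\lambda$, and let $m<n$ be the number of indices with $y_i\ge1$. For $i\le m$, the
hypothesis with $j=m+1$ gives $1+y_i\le2\kappa((m+1)/i)^\beta$. Because
$(m+1)^m/m!=\prod_{i\le m}(1+1/i)^i\le e^m$,
\[
 \sum_{i\le m}\ln(1+y_i)\le m(1+\beta+\ln\kappa)\le2(1+\beta+\ln\kappa)\sum_{i\le m}\frac{y_i}{1+y_i}.
\]
For $i>m$, we have $\ln(1+y_i)\le y_i\le2y_i/(1+y_i)$. Adding the two ranges bounds $\Dlam$, and
\eqref{eq:layer-size} with $\tau=1$ gives the sample size.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

For the design \eqref{eq:hard}, $\Ab\Ab^\ts=\Sig^2$ and every $\Hb_j$ is diagonal. The residual update
acts on each coordinate separately:
\[
 b^{(j+1)}_i=\xi_i^{(j)}b_i^{(j)},\qquad \xi_i^{(j)}=1-\frac{\sigma_i^2+\lambda}{(\Hb_j)_{ii}} .
\]
Consequently,
\begin{equation}
 \nrm{\eb_t}^2=\sum_{i=1}^n\frac{\sigma_i^2b_i^2}{(\sigma_i^2+\lambda)^2}\prod_{j=1}^t\big(\xi_i^{(j)}\big)^2 .
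 \label{eq:diag}
\end{equation}
Write $\xi_i=\xi_i^{(1)}$. When $\bb$ is the $i$th coordinate vector, independence gives
$\ex\nrm{\eb_t}^2=(\ex\xi_i^2)^t\nrm{\xstar}^2$. Say that a draw \emph{hits} row $i$ if it selects column
$i$ or $n+i$. If no draw hits row $i$, then $(\Hb_1)_{ii}=\lambda$ and $|\xi_i|=\sigma_i^2/\lambda$. Thus
\begin{equation}
 \ex\xi_i^2\ge(\sigma_i^2/\lambda)^2\,\Pr\{\text{no draw hits row }i\}.
 \label{eq:miss}
\end{equation}
We will repeatedly use $-\ln(1-z)\le z/(1-z)$ for $z\in[0,1)$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower-rls}}]
(a) An RLS draw hits row $1$ with probability $\sigma_1^2/((\sigma_1^2+\lambda)\dlam)\le1/\dlam$. Take
$\bb$ to be the first coordinate vector. Then \eqref{eq:goal} and \eqref{eq:miss} give
$\varepsilon^2\ge\ex\xi_1^2\ge(\clam-1)^2e^{-s/(\dlam-1)}$, which is the claim.

(b) Each row is now hit with probability $1/n$, and all $\xi_i$ have the same law. By \eqref{eq:diag},
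\eqref{eq:goal} is equivalent to $\ex\xi_1^2\le\varepsilon^2$. As in (a), \eqref{eq:miss} gives
$s\ge2(n-1)\ln((\clam-1)/\varepsilon)$. Since $\clam\ge4$ and $n\ge2$, this implies $h:=n/s\le1$.

Let $z_m=n\,\mathbf 1\{\text{draw $m$ hits row }1\}-1$, $Z=s^{-1}\sum_mz_m$, and $\vartheta=1-1/\clam$.
Then $(\Hb_1)_{11}=\lambda+\sigma_1^2(1+Z)$, so $\xi_1=\vartheta Z/(1+\vartheta Z)$. The $z_m$ are
independent and centered, with $|z_m|\le n$ and $\ex z_m^2=n-1$. Hence
\[
 v:=\ex Z^2=\frac{n-1}s\le h,\qquad |\ex Z^3|\le hv,\qquad \ex Z^4\le h^2v+3v^2\le4hv .
\]
It follows that $\ex[Z^2(1+\vartheta Z)^2]\le v(1+6h)$. By Cauchy--Schwarz,
\[
 (\vartheta v)^2=\big(\ex[\xi_1Z(1+\vartheta Z)]\big)^2\le\varepsilon^2\,v(1+6h).
\]
This rearranges to $s+6n\ge\vartheta^2(n-1)/\varepsilon^2$.

(c) Let $U$ count the rows missed by all $st$ draws. Then $\ex U=n(1-1/n)^{st}\ge ne^{-kt}$. The
indicators of missing two distinct rows have nonpositive covariance, because $1-2/n\le(1-1/n)^2$.
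Therefore $\operatorname{Var}U\le\ex U$. By Chebyshev's inequality, $U\ge\ex U/2$ with probability at
least $1-4e^{kt}/n$. Finally, \eqref{eq:diag} gives
$\nrm{\eb_t}^2\ge(U/n)(\clam-1)^{2t}\nrm{\xstar}^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower-batch}}]
Let batch $\ell$ have size $s_\ell$, and let $\pi_{\ell i}$ be the probability that one of its draws hits
row $i$. Call row $i$ \emph{light} if $\pi_{\ell i}\le1/m$ for every $\ell$. Since
$\sum_i\pi_{\ell i}=1$, at most $Lm$ rows are not light.

Put $y_i=\sigma_i^2/\lambda$ and $\ln_+y=\max\{\ln y,0\}$. The hypothesis, applied to coordinate
vectors, gives $\ex\xi_i^2\le1$ for all $i$. For a light row, \eqref{eq:miss} then yields
\[
 2\ln_+y_i\le-\sum_\ell s_\ell\ln(1-\pi_{\ell i})\le\frac1{1-1/m}\sum_\ell s_\ell\pi_{\ell i}.
\]
Summing over the light rows, and using $\ln_+y_i\le\ln\clam$ for the others,
\[
 s\ge2\Big(1-\frac1m\Big)\Big(\sum_{i=1}^n\ln_+y_i-Lm\ln\clam\Big).
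\]
For every $y>0$, we have $\ln(1+y)-\ln_+y\le\min\{y,1\}\le2y/(1+y)$. Thus
$\sum_i\ln_+y_i\ge\Dlam-2\dlam$, which completes the proof.
\end{proof}

\end{document}
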